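# A Short Proof of Maréchal's Condition for Metric Subregularity in Generalized Equations

Claude

*Autonomous unpublished manuscript*

**Abstract** Maréchal showed that a mapping $(x,y)\rightrightarrows F(x)+f(x,y)$ between Euclidean spaces, with $F$ of closed graph and $f$ of class $C^1$, is metrically subregular when its restriction to the slice $x=\bar x$ is subregular and a coderivative condition holds off this slice. We prove this theorem, with its constants, by minimizing an explicit function over a compact set and differentiating at the minimizer. The proof uses no variational principle and no subdifferential or coderivative calculus.

**Keywords** Metric subregularity · Generalized equation · Coderivative · Smooth penalty

**Mathematics Subject Classification** 49J53 · 90C31 · 49K40

## 1 Introduction

Metric subregularity bounds the distance to the solution set of an inclusion by a multiple of the residual (see, e.g., [1–3]). Ioffe and Outrata [2] gave a sufficient condition for it in terms of an outer coderivative. Maréchal [4] adapted that object to generalized equations
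$$\bar z\in F(x)+f(x,y),$$
and obtained the condition [4, Theorem 3.1] studied here. His proof applies Ekeland's principle [5] to the residual function. It then uses a sum rule for subdifferentials, the estimate [6, Theorem 3.38] for subgradients of marginal functions, and a sum rule for coderivatives.

The shortest alternative that we know in the literature goes through Cuong and Kruger [7, Theorem 3.2]. They show that a subdifferential condition for an error bound needs to be tested only at points where the bound fails, and this disposes of the slice $x=\bar x$ at once. However, their theorem also rests on Ekeland's principle and on a sum rule, and one must still convert subgradients of the residual into normals to the graph of $F$.

In this article, a single minimization replaces all of these tools. If the subregularity inequality with constant $\tau$ fails at a point $a$, it still fails after a small term $\tau\varepsilon$ is added to the residual. We use this margin to replace the penalty $\tau\|w-a\|$ by $\tau\sqrt{\|w-a\|^2+\varepsilon^2}$. The inequality fails again at a minimizer of the penalized residual. Moreover, the penalized residual is differentiable there, so its gradient gives the required normal vector, with no loss in the constant.

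The ingredients have precedents. Replacing Ekeland's principle by compactness in finite dimensions goes back at least to Hiriart-Urruty [8], and smooth perturbations are the idea of Borwein and Preiss [9]. Working on the graph is common practice (see [3]), and the square-root smoothing of a norm is standard. The fact that the perturbed minimizer still violates the inequality appears, for Ekeland points, in [7, Proposition 3.1]. Our contribution is to combine these ideas into a proof that needs only compactness and Fermat's rule.

Section 2 contains the definitions. In Sect. 3, we prove the theorem and its qualitative corollary. In Sect. 4, two examples show that the range of constants cannot be enlarged.

## 2 Coderivative and Metric Subregularity

All spaces, including products, carry the Euclidean norm; other product norms are treated in Remark 3.1. We use the convention $\inf\emptyset=+\infty$. For a set-valued mapping $T$, we write $Gr(T):=\{(w,z): z\in T(w)\}$ and $T^{-1}(z):=\{w: z\in T(w)\}$. The adjoint of a differential $Df(w)$ is denoted by $Df(w)^*$.

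**Definition 2.1** Let $(\bar w,\bar z)\in Gr(T)$ and $\tau>0$. The mapping $T$ is *$\tau$-metrically subregular* at $(\bar w,\bar z)$ if
$$\tau\operatorname{dist}(w,T^{-1}(\bar z))\le \operatorname{dist}(\bar z,T(w))$$
for all $w$ near $\bar w$. It is *metrically subregular* at $(\bar w,\bar z)$ if this holds for some $\tau>0$.

Let $\bar u\in K\subset\mathbb R^q$. The Fréchet normal cone $\hat N(K,\bar u)$ consists of the vectors $u^*$ such that $\langle u^*,u-\bar u\rangle\le o(\|u-\bar u\|)$ for $u\in K$. The limiting normal cone $N_L(K,\bar u)$ consists of the limits of vectors $u_k^*\in\hat N(K,u_k)$ with $u_k\to\bar u$ in $K$. In particular, it contains $\hat N(K,\bar u)$.

If $\bar u$ is a local minimizer of a function $h$ on $K$ and $h$ is differentiable at $\bar u$, then Fermat's rule holds:
$$-\nabla h(\bar u)\in\hat N(K,\bar u). \tag{1}$$
Indeed, for $u\in K$ near $\bar u$,
$$\langle-\nabla h(\bar u),u-\bar u\rangle=h(\bar u)-h(u)+o(\|u-\bar u\|)\le o(\|u-\bar u\|).$$

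The following is the coderivative of [4, Definition 2.2], written with sequences.

**Definition 2.2** Let $F:\mathbb R^n\rightrightarrows\mathbb R^p$ and $(\bar x,\bar v)\in Gr(F)$. We write $x^*\in D^*_{\neq}F(\bar x|\bar v)(z^*)$ if there exist sequences $(x_k,v_k)\to(\bar x,\bar v)$ in $Gr(F)$ and $(x_k^*,z_k^*)\to(x^*,z^*)$ such that, for all $k$,
$$x_k\ne\bar x\quad\text{and}\quad (x_k^*,-z_k^*)\in N_L(Gr(F),(x_k,v_k)).$$

## 3 Proof of the Sufficient Condition

Let $F:\mathbb R^n\rightrightarrows\mathbb R^p$ and $f:\mathbb R^n\times\mathbb R^m\to\mathbb R^p$. We write $w=(x,y)$ and set $\Phi(w):=F(x)+f(w)$. We fix $\bar w=(\bar x,\bar y)$ and $\bar z\in\Phi(\bar w)$, and define
$$\bar v:=\bar z-f(\bar w),\qquad \Psi(y):=\Phi(\bar x,y),$$
$$M(z^*):=D^*_{\neq}F(\bar x|\bar v)(z^*)\times\{0\}+Df(\bar w)^*z^*.$$

The next statement contains [4, Theorem 3.1], where the graph of $F$ is assumed closed near $\bar x$ and the conclusion is given for $\tau\in\,]0,\min\{\tau_1,\tau_2\}[$.

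**Theorem 3.1** *Assume that $Gr(F)$ is locally closed at $(\bar x,\bar v)$, that $f$ is $C^1$ around $\bar w$, that $\Psi$ is $\tau_1$-metrically subregular at $(\bar y,\bar z)$, and that*
$$\tau_2:=\inf\{\|u^*\| : u^*\in M(z^*),\ \|z^*\|=1\}>0 .$$
*Then $\Phi$ is $\tau$-metrically subregular at $(\bar w,\bar z)$ for every $\tau\in\,]0,\tau_1]$ with $\tau<\tau_2$.*

*Proof* Subtracting $\bar z$ from $f$, we may assume that $\bar z=0$. Set $d(w):=\operatorname{dist}(w,\Phi^{-1}(0))$ and $\Omega:=\{(x,y,v): v\in F(x)\}$. Let $B$ be a closed ball centered at $(\bar w,\bar v)$, small enough that $\Omega\cap B$ is compact and $(w,v)\mapsto f(w)$ is $C^1$ around $B$.

Suppose that the conclusion fails for some $\tau$ as in the statement. Then there exist $(a_k,b_k)\in\Omega$ and $\varepsilon_k>0$ with $a_k\to\bar w$ and
$$\|b_k+f(a_k)\|+\tau\varepsilon_k<\tau d(a_k).$$
Since $d(a_k)\le\|a_k-\bar w\|\to0$, we have $b_k\to\bar v$. Hence $(a_k,b_k)\in B$ for large $k$, and we consider only such $k$. Let $(w_k,v_k)$, with $w_k=(x_k,y_k)$, be a minimizer on $\Omega\cap B$ of
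$$h_k(w,v):=\|v+f(w)\|+\tau\sqrt{\|w-a_k\|^2+\varepsilon_k^2},$$
and set $z_k:=v_k+f(w_k)\in\Phi(w_k)$. Then
$$\|z_k\|+\tau\|w_k-a_k\|\le h_k(w_k,v_k)\le h_k(a_k,b_k)<\tau d(a_k).$$
It follows that $w_k\to\bar w$ and $z_k\to0$, so $v_k\to\bar v$. Since $d(a_k)\le d(w_k)+\|w_k-a_k\|$, it also follows that
$$\|z_k\|<\tau d(w_k). \tag{2}$$

By (2), $w_k\notin\Phi^{-1}(0)$, so $z_k\neq0$. Also $x_k\ne\bar x$ for large $k$. Otherwise $z_k\in\Psi(y_k)$, and the inclusion $\{\bar x\}\times\Psi^{-1}(0)\subset\Phi^{-1}(0)$ gives
$$\tau d(w_k)\le\tau_1\operatorname{dist}(y_k,\Psi^{-1}(0))\le\|z_k\|,$$
contrary to (2).

Since $z_k\ne0$, the function $h_k$ is differentiable at $(w_k,v_k)$. We have $-\nabla h_k(w_k,v_k)=(x_k^*,y_k^*,-z_k^*)$, where
$$z_k^*:=\frac{z_k}{\|z_k\|},\qquad u_k^*:=\frac{\tau(a_k-w_k)}{\sqrt{\|w_k-a_k\|^2+\varepsilon_k^2}},\qquad (x_k^*,y_k^*):=u_k^*-Df(w_k)^*z_k^* .$$
For large $k$, the point $(w_k,v_k)$ is interior to $B$. As $y$ is unconstrained in $\Omega$, we get $y_k^*=0$. Applying (1) to $h_k(\cdot,y_k,\cdot)$ on $Gr(F)$, we get
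$$(x_k^*,-z_k^*)\in\hat N(Gr(F),(x_k,v_k)).$$

Along a subsequence, $z_k^*\to z^*$ and $u_k^*\to u^*$, with $\|z^*\|=1$ and $\|u^*\|\le\tau$. Then $(x_k^*,0)\to u^*-Df(\bar w)^*z^*$. Since $x_k\ne\bar x$, Definition 2.2 gives $u^*\in M(z^*)$. Thus $\tau_2\le\|u^*\|\le\tau$, a contradiction. □

We also recover the qualitative form of the condition, [4, Corollary 3.1].

**Corollary 3.1** *Assume that $Gr(F)$ is locally closed at $(\bar x,\bar v)$, that $f$ is $C^1$ around $\bar w$, that $\Psi$ is metrically subregular at $(\bar y,\bar z)$, and that*
$$0\in M(z^*)\ \Longrightarrow\ z^*=0. \tag{3}$$
*Then $\Phi$ is metrically subregular at $(\bar w,\bar z)$.*

*Proof* By a diagonal argument in Definition 2.2, the graph of $D^*_{\neq}F(\bar x|\bar v)$ is closed, and hence so is that of $M$. If $\tau_2=0$, compactness of the unit sphere gives a unit vector $z^*$ with $0\in M(z^*)$, contrary to (3). So $\tau_2>0$ and Theorem 3.1 applies. □

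*Remark 3.1* Theorem 3.1 remains true for any norm $|\cdot|$ on $\mathbb R^n\times\mathbb R^m$ with $|(0,y)|=\|y\|$, such as the sum or the maximum norm, provided that $u^*$ is measured in the dual norm. To see this, let $\theta_k$ be a smooth even probability density supported in $\{e:|e|\le\varepsilon_k\}$, and set
$$\rho_k(w):=\int|w-e|\,\theta_k(e)\,de .$$
This function is smooth and 1-Lipschitz for $|\cdot|$. It satisfies $\rho_k(0)\le\varepsilon_k$ and, by Jensen's inequality, $\rho_k\ge|\cdot|$. These are the only properties of the square root used above. The same proof therefore applies with the penalty $\tau\rho_k(w-a_k)$ and with $u_k^*:=-\tau\nabla\rho_k(w_k-a_k)$.

## 4 Application to Two Scalar Equations

We apply Theorem 3.1 with $n=m=p=1$ and $\bar x=\bar y=\bar z=0$. In both examples, it gives exactly the set of valid constants.

*Example 4.1* Let $F\equiv\{0\}$ and $f(x,y)=x-x^2$. Then $\Psi\equiv\{0\}$, so every $\tau_1>0$ is admissible. We have $M(z^*)=\{(z^*,0)\}$, so $\tau_2=1$, and the theorem applies to every $\tau\in\,]0,1[$. For $x\in\,]0,1/2[$, the distance from $(x,0)$ to $\Phi^{-1}(0)$ is $x$, while the residual is $x-x^2<x$. Hence the value $\tau=\tau_2$ cannot be included in general.

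*Example 4.2* Let $F(0)=\{0\}$, $F(x)=\emptyset$ for $x\neq0$, and $f(x,y)=y$. We may take $\tau_1=1$. The sets $M(z^*)$ are empty, so $\tau_2=+\infty$, and the theorem applies to every $\tau\in\,]0,1]$. At $(0,y)$, both the residual and the distance to $\Phi^{-1}(0)=\{(0,0)\}$ equal $|y|$. Hence no $\tau>\tau_1$ is valid.

## 5 Conclusions

We have derived Maréchal's condition from the existence of minimizers on compact sets and from Fermat's rule. The argument needs the graph of $F$ to be closed only locally, and it covers the endpoint $\tau=\tau_1$ when $\tau_1<\tau_2$. It relies on finite dimension twice, to find the minimizer and to pass to the limit, and so it does not address infinite-dimensional spaces.
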